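\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tb}{\textbf}
\newcommand{\ep}{\varepsilon}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bz}{\bs{0}}
\newcommand{\blts}{\bs{\beta}_{lts}}
\newcommand{\bhat}{\widehat{\bs{\beta}}^n_{lts}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pend}{\hfill$\square$\par}
\newcommand{\hd}[1]{\par\vskip 3mm\noindent\textbf{#1}\ }

\begin{document}

\title{Sharp bounds on the large sample accuracy\\ of the least trimmed squares estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zuo (2022) defined a population version of the least trimmed squares (LTS) estimator and asserted root-$n$ asymptotic normality without assuming symmetric errors or errors independent of the carriers. This article determines what can be true in that generality. The data are i.i.d., the dimension is fixed, and the carriers are square integrable and charge no hyperplane. The population minimizer is unique, and the distribution function of its absolute residual is continuous and strictly increasing near the trimming cutoff.

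The normal law in Zuo's theorem turns out to be a sharp lower bound on the dispersion of the LTS. If, in addition, the population objective grows quadratically and the absolute residual has a density bounded below near the cutoff, we find the exact rate of convergence at every distribution. It is governed by the mean signed carrier on the trimming boundary, and no estimator of the LTS functional is faster in a local minimax sense. The worst possible rate is exactly $(\log n)/\sqrt n$. With quadratic growth but no density bound, the error is $o_p(n^{-1/4})$, and the exponent $1/4$ is sharp. We also construct a homoscedastic linear model with standard normal carriers and standard normal errors, not independent of each other, in which the population objective has a positive definite second order expansion and yet the LTS converges at the rate $\sqrt{(\log n)/n}$.

\bigskip
\noindent\tb{AMS 2000 Classification:} Primary 62J05, 62G20; Secondary 62G35.

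\medskip
\noindent\tb{Key words and phrases:} least trimmed squares, population objective function, rate of convergence, bounded mean oscillation, minimax lower bound.

\medskip
\noindent\tb{Running title:} Sharp bounds for the least trimmed squares.
\end{abstract}

\section{Introduction}

Let $(\bx_i^\top,y_i)^\top$, $i\in\{1,\cdots,n\}$, be independent copies of a random vector $(\bx^\top,y)^\top\in\R^p$ with distribution $P$, where $p\ge2$ is fixed. Put $\bw=(1,\bx^\top)^\top$, and let $r(\bb)=y-\bw^\top\bb$ be the residual of a coefficient vector $\bb$. For a fixed $\alpha\in[1/2,1)$ and $h=\lfloor\alpha n\rfloor+1$, the \emph{least trimmed squares} (LTS) estimator of Rousseeuw (1984) is any measurable choice of
\[
\bhat\in\arg\min_{\bb\in\R^p}\sum_{i=1}^h r^2_{i:n}(\bb),
\]
where $r^2_{1:n}\le\cdots\le r^2_{n:n}$ are the squared sample residuals in increasing order.

The asymptotics of the LTS are classical for location (Butler (1982), Rousseeuw and Leroy (1987) (RL87)), and for regression with symmetric errors whose distribution does not depend on the carriers (H\"ossjer (1994), \v{C}\'i\v{z}ek (2004), V\'i\v{s}ek (2006)). Berenguer-Rico, Johansen and Nielsen (2023) and Berenguer-Rico and Nielsen (2023) treat models whose outliers are more extreme than all the good errors. For the related minimum covariance determinant estimator, Cator and Lopuha\"a (2012) allow general distributions, provided the estimating equations have a nonsingular derivative jointly in the parameter and the cutoff. These works obtain normal limits at the usual rate.

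Zuo (2022) (Z22) defined the LTS functional $\blts$ at a general $P$. Theorem 3.2 of Z22 asserts, under density and rank conditions and $E\|\bx\|^2<\infty$, that $\sqrt n(\bhat-\blts)$ converges in distribution to a certain normal vector $\bs G$, recalled in (\ref{G}) below. The covariance of $\bs G$ cannot be correct in general, because the Hessian in Lemma 2.2 of Z22 leaves out the observations that cross the cutoff. At the standard normal model with $\alpha=1/2$ it gives the variance $0.285$, whereas the classical value is $14.0$.

Two questions remain. Does $\bs G$ say anything true about the LTS? And does the root-$n$ rate survive, if one grants that the population objective has a nondegenerate minimum? For an ordinary M-estimator with a Lipschitz loss, the second answer would be yes (van der Vaart (1998), Corollary 5.53). For the LTS it is no.

Under the basic assumption \tb{(B0)} of Section \ref{s2}, this article establishes the following.
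\begin{itemize}
\item[(a)] The law of $\bs G$ is a lower bound. Asymptotically, $\sqrt n(\bhat-\blts)$ puts no more mass on a compact set than $\bs G$ can put on a set of the same volume. The bound is attained.
\item[(b)] Under quadratic growth of the population objective and a lower bound on the residual density at the cutoff, there is an explicit formula for the exact rate at every $P$. It gives a necessary and sufficient condition for root-$n$ consistency, and it is also a local minimax lower bound for all estimators of the functional.
\item[(c)] The rates that occur in (b) are exactly $\Lambda(\log n)/\sqrt n$ with $\Lambda\ge1$ Lipschitz. The worst is $(\log n)/\sqrt n$. With normal carriers the worst is $\sqrt{(\log n)/n}$.
\item[(d)] Under quadratic growth alone the error is $o_p(n^{-1/4})$, and every rate $n^{-\gamma}$ with $1/4<\gamma<1/2$ occurs.
\end{itemize}
All the examples are linear models with conditional error mean zero and constant conditional variance. Slow rates caused by a flat population objective are well known in other problems (e.g., Hotz and Huckemann (2015)). Here the objective is not flat, and the loss comes from the random cutoff. We know of no earlier results of this kind for the LTS.

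Section \ref{s2} gives the definitions and the properties of the population objective that drive the results. Section \ref{s3} contains the bounds. Section \ref{s4} shows that they are sharp and draws consequences for inference. Section \ref{s5} concludes, and the proofs are in an Appendix. No theorem of Z22 is used in them.

\section{Definition and properties of the objective function}\label{s2}

\subsection{Definition}

For a distribution $Q$ and a level $\alpha'\in(0,1)$, define
\begin{align}
L(Q,\bb,s,\alpha')&=E_Q\big(r(\bb)^2\wedge s^2\big)-(1-\alpha')s^2=\int_0^{s^2}\big\{\alpha'-Q(r(\bb)^2\le t)\big\}\,dt,\label{L}\\
O(Q,\bb,\alpha')&=\max_{s\ge0}L(Q,\bb,s,\alpha').\notag
\end{align}
By the integral form, the maximum is attained at the $\alpha'$-quantiles of $|r(\bb)|$. This is the variational formula of Rockafellar and Uryasev (2000). When there is no atom at the quantile, $O$ is the population objective of Z22. For the empirical measure $P_n$ and $\alpha'=h/n$ it equals $n^{-1}\sum_{i\le h}r^2_{i:n}$. Bounding $r^2\wedge s^2$ by $r^2$ on an event $A$ and by $s^2$ off it gives
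\begin{equation}\label{anyset}
O(Q,\bb,\alpha')\le E_Q[r(\bb)^2;A]\quad\text{whenever }Q(A)=\alpha'.
\end{equation}

Write $L(\bb,s)$ and $O(\bb)$ when $(Q,\alpha')=(P,\alpha)$. Let $\blts$ minimize $O$, and let $e=r(\blts)$. Denote by $F$ the distribution function of $|e|$, by $c=F^{-1}(\alpha)$ the \emph{cutoff}, and by $\one_c$ the indicator of $\{|e|\le c\}$. We use the following assumptions, in which $k\ge1$ is a real number.
\begin{itemize}
\item[\tb{(B0)}] $E\|\bx\|^2<\infty$, and $P(\bw^\top\bu=0)=0$ for all $\bu\ne\bz$. The minimizer $\blts$ is unique. $F$ is continuous, and it is strictly increasing near $c$.
\item[\tb{(B1)}] For some $\lambda>0$, $O(\bb)-O(\blts)\ge\lambda\|\bb-\blts\|^2$ for all $\bb$ near $\blts$.
\item[\tb{(B2$_k$)}] For some $m>0$, $|F(c+t)-\alpha|\ge m|t|^k$ for all $t$ near $0$.
\end{itemize}
Assumption \tb{(B0)} is essentially the setting of Z22, and \tb{(B1)} would follow from its Lemma 2.2. Assumption (A2) of Z22 asks for a positive density near the cutoff. If this means bounded away from zero, it gives \tb{(B2$_1$)}. If it means positive almost everywhere, it gives only the strict monotonicity in \tb{(B0)}. We treat both readings.

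By regression equivariance, \emph{we take $\blts=\bz$, so that $e=y$, in all lemmas and proofs}. The letter $C$ denotes constants that may depend on $P$ and $\alpha$. Put
\[
\bs M=E(\bw\bw^\top\one_c),\qquad \bs\Sigma=E(e^2\bw\bw^\top\one_c).
\]
Both are positive definite under \tb{(B0)}. By (\ref{anyset}), $O(\bb)\le E(r(\bb)^2\one_c)$, with equality at $\bz$. Hence $\bz$ also minimizes this quadratic function, and
\begin{equation}\label{normal}
E(e\bw\one_c)=\bz .
\end{equation}

\subsection{Properties near the trimming boundary}

Let $v=|e|-c$ be the signed distance to the cutoff, and let $\bs a=\sgn(e)\bw$ be the \emph{signed carrier}. The central quantity of this article is
\begin{equation}\label{b}
\bs b(\delta)=E\big(\bs a\,\big|\,|v|\le\delta\big),\qquad\delta>0 .
\end{equation}
Denote the smallest $\alpha$-quantile of $|r(\bb)|$ by $c+\eta(\bb)$. Under \tb{(B0)}, $\eta(\bb)\to0$ as $\bb\to\bz$. The following two functions measure, exactly and to first order, the effect of observations crossing the cutoff:
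\begin{align*}
D(\bb,\eta)&=E\Big[\one_c\big(r(\bb)^2-(c+\eta)^2\big)_++(1-\one_c)\big((c+\eta)^2-r(\bb)^2\big)_+\Big],\\
\Psi(\bb,\eta)&=E\big(\sgn(v)(\bs a^\top\bb+\eta)-|v|\big)_+ .
\end{align*}

\hd{Lemma 2.1} Let $e=y$. Assume only that $E\|\bx\|^2<\infty$, that $F$ is continuous, and that (\ref{normal}) holds. Then
\begin{itemize}
\item[(i)] $L(\bb,c+\eta)-O(\bz)=\bb^\top\bs M\bb-D(\bb,\eta)$;
\item[(ii)] $\Psi$ is jointly convex, and $\Psi(\bz,\eta)=\int_0^\eta\{F(c+t)-\alpha\}\,dt$;
\item[(iii)] for $0<\tau\le c/4$ and $|\eta|\le\tau$, with $C_\tau$ depending only on $c$ and $\tau$,
\[
|D(\bb,\eta)-2c\Psi(\bb,\eta)|\le4\tau\Psi(\bb,\eta)+C_\tau E\big[(\bw^\top\bb)^2;\,|\bw^\top\bb|>\tau\big].
\]
In particular, $D-2c\Psi=o(\Psi+\|\bb\|^2)$ as $(\bb,\eta)\to(\bz,0)$.
\end{itemize}
\noindent\tb{Proof:} See the Appendix. \pend

\medskip
Part (i) shows that $\bz$ can be a minimizer only if few observations cross the cutoff. The observations near the boundary must therefore move together, as the next lemma makes precise.

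\hd{Lemma 2.2} Assume \tb{(B0)} and \tb{(B2$_k$)}, and put $u(\delta)=\delta^{2/(k+1)}$. The following hold for all small $\delta,\delta'>0$.
\begin{itemize}
\item[(i)] $|\eta(\bb)+\bs b(u(\delta))^\top\bb|\le Cu(\delta)$ whenever $\|\bb\|\le\delta$.
\item[(ii)] If $k=1$, then $\|\bs b(\delta)-\bs b(\delta')\|\le C(1+|\log(\delta'/\delta)|)$. Moreover, for every $K\ge1$ and every event $A\subset\{|v|\le K\delta\}$,
\begin{equation}\label{bmo}
E\big[\|\bs a-\bs b(\delta)\|;A\big]\le C\{KP(A)+\delta\}.
\end{equation}
\item[(iii)] If $k>1$, then $|\eta(\bb)|\le Cu(\delta)$ whenever $\|\bb\|\le\delta$.
\end{itemize}
\noindent\tb{Proof:} One compares $\bb$ with $-\bb$ through the convexity of $\Psi$; see the Appendix. \pend

\hd{Remarks 2.1}

\tb{(a)} Part (i) is a smoothness-free form of the known fact that the gradient of a quantile is a conditional mean (Gouri\'eroux, Laurent and Scaillet (2000)).

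\tb{(b)} Under \tb{(B2$_1$)}, second moments alone give only $\|\bs b(\delta)\|=o(\delta^{-1/2})$. By (\ref{bmo}), minimality of $\blts$ forces the signed carrier to have \emph{bounded mean oscillation} on the bands $\{|v|\le\delta\}$. The step from there to $\|\bs b(\delta)\|=O(\log(1/\delta))$ is the dyadic summation familiar from the theory of John and Nirenberg (1961). \pend

\section{Asymptotic properties}\label{s3}

\subsection{A lower bound on the dispersion}

The limit asserted in Theorem 3.2 of Z22 is
\begin{equation}\label{G}
\bs G\sim\mathcal N(\bz,\bs M^{-1}\bs\Sigma\bs M^{-1}).
\end{equation}
For a compact $B\subset\R^p$, let $B^*$ be the ellipsoid of the form $\{\bu:\bu^\top\bs M\bs\Sigma^{-1}\bs M\bu\le t\}$ with the same volume as $B$. Among all sets of that volume, it is the most likely to contain $\bs G$.

\hd{Theorem 3.1} Assume \tb{(B0)}. Then for every compact $B\subset\R^p$,
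\[
\limsup_{n\to\infty}P\big(\sqrt n(\bhat-\blts)\in B\big)\le P(\bs G\in B^*).
\]
\noindent\tb{Proof:} Given the observations near or beyond the cutoff, the LTS is approximately an expanding function of an asymptotically normal vector; see the Appendix. \pend

\hd{Remarks 3.1}

\tb{(a)} No limit distribution is assumed to exist. In particular, under \tb{(B0)} the LTS is never faster than root-$n$, even along a subsequence. Theorem 4.1(iv) gives equality for all the ellipsoids $B^*$.

\tb{(b)} There is an analogy with Fr\'echet means on the circle. There, mass near the antipode inflates the asymptotic variance above its Euclidean value, and a density vanishing at the antipode leaves it unchanged (Hotz and Huckemann (2015), Hundrieser, Eltzner and Huckemann (2020)). \pend

\subsection{Rates of convergence}

Write $X_n\asymp_p\delta_n$ if both $X_n/\delta_n$ and $\delta_n/X_n$ are $O_p(1)$. Set
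\begin{equation}\label{rate}
\bs b_n=\bs b(n^{-1/2}),\qquad\Lambda_n=1+\|\bs b_n\|,\qquad
\delta_n=\begin{cases}\Lambda_n/\sqrt n,&k=1,\\ n^{-(k+1)/(4k)},&k>1.\end{cases}
\end{equation}

\hd{Theorem 3.2} Assume \tb{(B0)}, \tb{(B1)} and \tb{(B2$_1$)}.
\begin{itemize}
\item[(i)] $\|\bhat-\blts\|\asymp_p\Lambda_n/\sqrt n$. Hence the LTS is root-$n$ consistent if and only if $\bs b(\delta)$ stays bounded as $\delta\downarrow0$.
\item[(ii)] $\Lambda_n=\Lambda(\log n)+O(1)$ for some Lipschitz function $\Lambda:[0,\infty)\to[1,\infty)$. In particular,
\[
\bhat-\blts=O_p\big((\log n)/\sqrt n\big).
\]
\item[(iii)] Suppose also that $\Lambda_n\to\infty$ and that $O(\blts+\bu)-O(\blts)=\bu^\top\bs A\bu+o(\|\bu\|^2)$ for a symmetric matrix $\bs A$. Then
\[
\sqrt n(\bhat-\blts)=c\,T_n\bs A^{-1}\bs b_n+o_p(\Lambda_n),
\]
where $T_n=\sqrt n\{\alpha-P_n(|e|\le c)\}\stackrel{d}{\longrightarrow}\mathcal N(0,\alpha(1-\alpha))$.
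\end{itemize}
\noindent\tb{Proof:} See the Appendix. \pend

\hd{Remarks 3.2}

\tb{(a)} The mechanism is as follows. The number of errors in $[-c,c]$ misses $h$ by about $T_n\sqrt n$. The LTS makes up the difference with observations within $O_p(n^{-1/2})$ of the cutoff. On average, each of them adds about $c\,\bs b_n$ to the normal equations.

\tb{(b)} The function $\bs b$ is bounded if $\bx$ is bounded, if $e$ is independent of $\bx$, or if $e$ is symmetric given $\bx$. By (\ref{bmo}), it is enough that $\liminf_{\delta\downarrow0}P(\|\bx\|\le K\mid|v|\le\delta)>0$ for some $K$. In all these cases Theorem 3.2 gives root-$n$ consistency with only two moments of $\bx$.

\tb{(c)} Suppose $E\exp(t\|\bw\|^2)<\infty$ for some $t>0$, as for normal carriers. Jensen's inequality gives $\exp(t\|\bs b(\delta)\|^2)\le C/P(|v|\le\delta)\le C/\delta$. The bound in (ii) then improves to $O_p(\sqrt{(\log n)/n})$. \pend

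\medskip
If the density may vanish at the cutoff, the loss can be polynomial, but it is still limited.

\hd{Theorem 3.3} Assume \tb{(B0)} and \tb{(B1)}. Then $\bhat-\blts=o_p(n^{-1/4})$. If \tb{(B2$_k$)} also holds for some $k>1$, then $\bhat-\blts=O_p(n^{-(k+1)/(4k)})$.

\smallskip
\noindent\tb{Proof:} See the Appendix. \pend

\subsection{A lower bound for all estimators}

The rate in Theorem 3.2 belongs to the functional itself, so it cannot be repaired by estimating $\blts$ in another way.

\hd{Theorem 3.4} Assume \tb{(B0)} and \tb{(B2$_1$)}, and let $\delta_n=\Lambda_n/\sqrt n$. There are a constant $\kappa>0$ and distributions $P_n^*$ with $|dP_n^*/dP-1|\le n^{-1/2}$ such that, for all large $n$, every estimator $\widetilde\bb_n$ based on $n$ observations satisfies
\begin{equation}\label{minimax}
\max_{Q\in\{P,P_n^*\}}Q^{\otimes n}\Big(\operatorname{dist}\big(\widetilde\bb_n,\ \arg\min_{\bb}O(Q,\bb,\alpha)\big)\ge\kappa\delta_n\Big)\ge\frac13 .
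\end{equation}
\noindent\tb{Proof:} Le Cam's two-point method applies; see the Appendix. \pend

\section{Sharpness and consequences for inference}\label{s4}

\subsection{A family of examples}

The idea is to give the observations near the cutoff a large common signed carrier, while keeping the first two conditional moments of the error constant. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $p\ge2$, $\alpha\in[1/2,1)$ and $k\ge1$, and put $c=\Phi^{-1}((1+\alpha)/2)$. The construction uses small positive numbers $t_0$, $H_0$ and $\ep$, chosen in this order.

\hd{The size of the error} Let
\[
f(t)=N_\pm\,\varphi(t)\min\big\{1,\big||t|-c\big|/t_0\big\}^{k-1}.
\]
The constants $N_-$ for $|t|\le c$ and $N_+$ for $|t|>c$ give these two sets the masses $\alpha$ and $1-\alpha$. Thus $f=\varphi$ when $k=1$. Let $R$ have density $2f$ on $(0,\infty)$, and put
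\[
H(s)=\int_c^s(t^2-c^2)\,2f(t)\,dt,\qquad J=\{s>0:H(s)<H_0\}.
\]
The set $J$ is an open interval around $c$, and it shrinks to $c$ as $H_0\downarrow0$.

\hd{A latent variable} If $R\in J$, let $V=F_J(H(R))$, where $F_J$ is the distribution function of $H(R)$ given $R\in J$. If $R\notin J$, draw $V$ uniformly on $(0,1)$, independently of $R$. In both cases $V$ is conditionally uniform.

\hd{The sign of the error} With $I_-=(0,c]$ and $I_+=(c,\infty)$, put
\[
m_\pm(V)=\frac{E\big(R\,\one(R\in I_\pm\cap J)\mid V\big)}{E\big(R\,\one(R\in I_\pm\setminus J)\big)} .
\]
The numerator is at most $P(R\in J)\sup J$, so $m_\pm\in[0,1]$ for small $H_0$. Given $(R,V)$, let $S'=1$ if $R\in J$, and let $S'$ be a random sign with mean $-m_\pm(V)$ if $R\in I_\pm\setminus J$.

\hd{The distribution} Take a fair sign $S$ and $\bs z\sim\mathcal N(\bz,\bs I_{p-1})$, independent of each other and of $(R,V,S')$. With $\bs\iota=(0,1,0,\cdots,0)^\top\in\R^p$ and $\bw_0=(1,\bs z^\top)^\top$, define
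\begin{equation}\label{example}
y=e=SS'R,\qquad\bw=\bw_0+\ep\,S\,\ell(V)\,\bs\iota .
\end{equation}
For $k=1$, the function $\ell:(0,1]\to[0,\infty)$ is arbitrary, subject to $\ell(t)$ being a Lipschitz function of $\log t$. For $k>1$, take $\ell(t)=t^{-(k-1)/(2k)}$.

\hd{Theorem 4.1} Fix $p,\alpha,k$ and $\ell$, and let $t_0$, $H_0$ and then $\ep$ be small enough. The distribution (\ref{example}) has a bounded density, $e$ has density $f$, and
\[
E(e\mid\bx)=E(e\one_c\mid\bx)=0,\qquad E(e^2\mid\bx)=Ee^2 .
\]
Assumptions \tb{(B0)}, \tb{(B1)} and \tb{(B2$_k$)} hold with $\blts=\bz$. Furthermore:
\begin{itemize}
\item[(i)] Let $k=1$ and $\ell(t)=\Lambda(2\log(1/t))$, where $\Lambda:[0,\infty)\to[1,\infty)$ is any Lipschitz function. Then $\|\bhat\|\asymp_p\Lambda(\log n)/\sqrt n$. In particular, the rate $(\log n)/\sqrt n$ occurs.
\item[(ii)] Let $k=1$ and $\ell(t)=\Phi^{-1}(1-t/2)$. Then $\bx$ is normal and $e\sim\mathcal N(0,1)$. Also $O(\bb)-O(\bz)=\bb^\top\bs A\bb+o(\|\bb\|^2)$, where $\bs A=\bs M-2c\varphi(c)\bs I_p$ is diagonal and positive definite. Nevertheless,
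\[
\sqrt{\frac{n}{\log n}}\ \bhat\stackrel{d}{\longrightarrow}\mathcal N\Big(\bz,\ \frac{\alpha(1-\alpha)c^2\ep^2}{A_{22}^2}\,\bs\iota\bs\iota^\top\Big).
\]
\item[(iii)] Let $k>1$. Then $\|\bhat\|\asymp_p\delta_n=n^{-(k+1)/(4k)}$, and the conclusion of Theorem 3.4 holds with this $\delta_n$.
\item[(iv)] Let $k>1$, and take $\ep=0$ instead. Then $\sqrt n\,\bhat\stackrel{d}{\longrightarrow}\bs G$.
\end{itemize}
\noindent\tb{Proof:} The main task is to show that $\bz$ is the global minimizer and that \tb{(B1)} holds; see the Appendix. \pend

\hd{Remarks 4.1}

\tb{(a)} Parts (i), (ii) and (iv) show that Theorem 3.2(ii), Remark 3.2(c) and Theorem 3.1 are sharp. Part (iii) shows that the exponents in Theorem 3.3 are sharp, since $k=1/(4\gamma-1)$ gives the rate $n^{-\gamma}$ for any $\gamma\in(1/4,1/2)$.

\tb{(b)} In (i) and (ii), every residual $r(\bb)$ has a continuous and everywhere positive density. The density, rank and moment conditions of Z22 thus hold under either reading. So no change of the covariance matrix can repair its Theorem 3.2.

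\tb{(c)} In (ii), rescaling the first carrier makes $\bx$ standard normal. Least squares then has its textbook limit $\mathcal N(\bz,\bs I_p)$, while the LTS has efficiency zero for the first slope. \pend

\subsection{Confidence regions}

Assume \tb{(B0)}, and consider a region $\bhat-n^{-1/2}B$ with $B$ compact. By Theorem 3.1, asymptotic coverage $1-\gamma$ requires $B$ to have at least the volume of the $(1-\gamma)$-ellipsoid of $\bs G$. In particular, the ellipsoid computed from (\ref{G}) never has more than its nominal coverage in the limit.

In the examples (i)--(iii) with $\sqrt n\,\delta_n\to\infty$, every region that contains $\bhat$ and has diameter $O_p(n^{-1/2})$ covers $\blts$ with probability tending to zero.

\section{Concluding remarks}\label{s5}

The population version of Z22 makes it possible to ask how accurate the LTS is at a general distribution. Under \tb{(B0)} and quadratic growth, its error lies between $n^{-1/2}$ and $n^{-1/4}$. A lower bound on the density at the cutoff narrows the range to between $n^{-1/2}$ and $(\log n)/\sqrt n$. The position within that range is then determined by the single function $\bs b$.

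All the results concern fixed $p$ and $\alpha$ and convergence in probability or in distribution. We have not obtained almost sure rates, or an exact rate at every distribution when \tb{(B2$_1$)} fails. We have also not examined the bootstrap at the distributions of Theorem 4.1.

\section*{Appendix: Proofs}

\hd{Proof of Lemma 2.1}

Let $s=c+\eta$ and $r=r(\bb)$.

(i) Write $r^2\wedge s^2$ as $r^2-(r^2-s^2)_+$ when $|e|\le c$, and as $s^2-(s^2-r^2)_+$ otherwise. This gives $L(\bb,s)=E(r^2\one_c)-D(\bb,\eta)$. By (\ref{normal}), $E(r^2\one_c)=O(\bz)+\bb^\top\bs M\bb$.

(ii) The integrand of $\Psi$ is the positive part of an affine function of $(\bb,\eta)$. The formula follows from Fubini's theorem.

(iii) Let $\Omega$ and $\omega$ be the integrands of $D$ and $\Psi$. Note that $\sgn(e)r-s=v-(\bs a^\top\bb+\eta)$. Suppose first that $|\bw^\top\bb|\le\tau$. Then $\sgn(e)r>-s$, so $\Omega=\omega(2s+\omega)$ if $v<0$ and $\Omega=\omega(2s-\omega)$ if $v>0$. Since $\omega\le2\tau$, we get $|\Omega-2c\omega|\le4\tau\omega$. If instead $|\bw^\top\bb|>\tau$, then $\Omega\le(2c+|\bw^\top\bb|)^2$ and $\omega\le2|\bw^\top\bb|$, so $|\Omega-2c\omega|\le C_\tau(\bw^\top\bb)^2$. The last assertion follows by dominated convergence, since $\tau$ is arbitrary. \pend

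\hd{Proof of Lemma 2.2}

(i) Let $\|\bb\|\le\delta$ and $u=u(\delta)$. Since $O(\bb)\ge O(\bz)$, Lemma 2.1(i) gives $D(\bb,\eta(\bb))\le\bb^\top\bs M\bb$. By Lemma 2.1(iii),
\begin{equation}\label{psi}
\Psi(\bb,\eta(\bb))\le C\|\bb\|^2 .
\end{equation}
Put $\zeta=\eta(\bb)+\eta(-\bb)$. Convexity and (\ref{psi}) at $\pm\bb$ give $\Psi(\bz,\zeta/2)\le C\delta^2$. By \tb{(B2$_k$)}, $\Psi(\bz,t)\ge m|t|^{k+1}/(k+1)$ for small $t$. Therefore
\begin{equation}\label{odd}
|\eta(\bb)+\eta(-\bb)|\le Cu .
\end{equation}
Let $Y=\bs a^\top\bb+\eta(\bb)$. The same variable for $-\bb$ is $\zeta-Y$. One of $\sgn(v)Y$ and $\sgn(v)(\zeta-Y)$ is at least $|Y|-|\zeta|$. Adding (\ref{psi}) at $\pm\bb$ thus yields
\begin{equation}\label{Y}
E\big(|Y|-|\zeta|-|v|\big)_+\le C\delta^2 .
\end{equation}
Now $P(|v|\le u)\ge2mu^k$ and $\delta^2=u^{k+1}$. Hence $E(|Y|\mid|v|\le u)\le Cu$, which implies (i).

(ii) and (iii). For $\delta\le\delta'\le2\delta$, apply (i) with both $\delta$ and $\delta'$ to all $\bb$ of norm $\delta$. This gives
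\[
\|\bs b(u(\delta))-\bs b(u(\delta'))\|\le Cu(\delta)/\delta=C\delta^{-(k-1)/(k+1)} .
\]
Sum over dyadic scales. For $k=1$ this proves the first claim of (ii). For $k>1$, the sum from $\delta$ up to a fixed scale is geometric. So $\|\bs b(u(\delta))\|\le Cu(\delta)/\delta$, and (iii) follows from (i).

Finally let $k=1$, and let $\bb$ be $\delta$ times the $j$th unit vector. By (i), $|Y-\delta(a_j-b_j(\delta))|\le C\delta$. For $A\subset\{|v|\le K\delta\}$, (\ref{odd}) and (\ref{Y}) give $E[|Y|;A]\le(C+K)\delta P(A)+C\delta^2$. Dividing by $\delta$ and summing over $j$ proves (\ref{bmo}). \pend

\hd{Proof of Theorem 3.1}

In this proof, norms, inner products, balls and diameters refer to $\langle\bu,\bu'\rangle=\bu^\top\bs M\bu'$. Let $\mathcal B_\rho$ be the closed ball of radius $\rho$ about $\bz$.

\emph{Step 1: a local representation.} We have $\max_i\|\bw_i\|=o_p(\sqrt n)$ and $|e|_{h:n}\to c$ in probability. Choose $\epsilon_n\downarrow0$ so slowly that $\max_i\|\bw_i\|/\sqrt n$ and $|e|_{h:n}-c$ are both $o_p(\epsilon_n)$. Say that $i$ is in the \emph{core} if $|e_i|<c-\epsilon_n$, and in the \emph{band} if $\big||e_i|-c\big|\le\epsilon_n$. Let $N$ be the size of the core, and let $\mathcal F_n$ be generated by the set of core indices and the observations outside the core.

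Fix $\rho$. With probability tending to one, for all $\bu\in\mathcal B_{3\rho}$, the $h$ smallest absolute residuals of $\bu/\sqrt n$ come from the whole core and $h-N$ members of the band. Put $\bs\mu_n=E(e\bw\mid|e|<c-\epsilon_n)$ and
\begin{align*}
\bs G_n&=n^{-1/2}\bs M^{-1}\sum_{i\in\text{core}}(e_i\bw_i-\bs\mu_n),\\
\Gamma_n(\bu)&=2n^{-1/2}N\bs\mu_n^\top\bu+\max_I\sum_{i\in I}\big(2n^{-1/2}e_i\bw_i^\top\bu-e_i^2\big).
\end{align*}
Here $I$ runs over the subsets of the band of size $h-N$, and $\Gamma_n=0$ if there is none. The function $\Gamma_n$ is convex and $\mathcal F_n$-measurable. The matrix $n^{-1}\sum\bw_i\bw_i^\top$ tends in probability to $\bs M$ when summed over the core, and to zero when summed over the band. Expanding the squares therefore gives, uniformly on $\mathcal B_{3\rho}$,
\begin{equation}\label{local}
\sum_{i\le h}r^2_{i:n}(\bu/\sqrt n)=C_n+\|\bu-\bs G_n\|^2-\Gamma_n(\bu)+o_p(1),
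\end{equation}
where $C_n$ does not depend on $\bu$.

Given $\mathcal F_n$, the core observations are i.i.d. We have $N/n\to\alpha$ in probability, and by (\ref{normal}) the conditional covariance of each $e_i\bw_i$ tends to $\bs\Sigma/\alpha$. The Lindeberg condition holds because $\|e\bw\|\le c\|\bw\|$ on the core. So the conditional law of $\bs G_n$ converges weakly, in probability, to that of $\bs G$. Weak convergence to a law with a density is uniform over convex sets (Ranga Rao (1962), Theorem 4.2). By inclusion and exclusion, it is uniform over unions of a fixed number of convex sets.

\emph{Step 2: minimizers expand distances.} This step is an approximate form of the cocoercivity inequality of Baillon and Haddad (1977). Let $\Gamma$ be convex, $K_{\bs g}(\bu)=\|\bu-\bs g\|^2-\Gamma(\bu)$, and $0<\tau<1/2$. Suppose that $\bs g,\bs g',\bu,\bu'\in\mathcal B_\rho$, and that $\bu$ and $\bu'$ minimize $K_{\bs g}$ and $K_{\bs g'}$ over $\mathcal B_{3\rho}$ to within $\tau^2$. We claim that
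\begin{equation}\label{expand}
(1-2\tau)\|\bs g-\bs g'\|^2\le\|\bu-\bu'\|^2+4\tau .
\end{equation}
Let $\bs d=\bs g'-\bs g$. Convexity of $\Gamma$ gives
\[
\tau K_{\bs g}(\bu+\bs d)+K_{\bs g}(\bu-\tau\bs d)\le(1+\tau)\{K_{\bs g}(\bu)+\tau\|\bs d\|^2\}.
\]
Use the near minimality of $\bu$, first against $\bu-\tau\bs d$ and then against $\bu'-\bs d$. This gives
\[
K_{\bs g}(\bu+\bs d)\le K_{\bs g}(\bu'-\bs d)+(1+\tau)\|\bs d\|^2+2\tau .
\]
Symmetrically, $K_{\bs g'}(\bu'-\bs d)\le K_{\bs g'}(\bu+\bs d)+(1+\tau)\|\bs d\|^2+2\tau$. Add the two, noting that $K_{\bs g}-K_{\bs g'}$ equals $2\langle\bs d,\cdot\rangle$ plus a constant. We obtain
\[
2(1-\tau)\|\bs d\|^2\le2\langle\bs d,\bu'-\bu\rangle+4\tau\le\|\bs d\|^2+\|\bu-\bu'\|^2+4\tau,
\]
which is (\ref{expand}).

\emph{Step 3: volumes.} Fix $\kappa>0$. Choose $\rho$ with $B\subset\mathcal B_\rho$ and $P(\bs G\notin\mathcal B_\rho)<\kappa$. Cover $B$ by finitely many balls $B_j$, of radii $\rho_j$ and total volume less than $\vol(B)+\kappa$. Take $\Gamma=\Gamma_n$. Let $A_j$ be the closed convex hull of those $\bs g\in\mathcal B_\rho$ for which some point of $B\cap B_j$ minimizes $K_{\bs g}$ over $\mathcal B_{3\rho}$ to within $\tau^2$.

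The sets $A_j$ are determined by $\mathcal F_n$. By (\ref{expand}), $A_j$ has squared diameter at most $(4\rho_j^2+4\tau)/(1-2\tau)$. A set has at most the volume of a ball with the same diameter. So for a small fixed $\tau$ we always have $\sum_j\vol(A_j)\le\vol(B)+2\kappa$. By (\ref{local}), outside an event of probability $o(1)$, the conditions $\sqrt n\,\bhat\in B$ and $\bs G_n\in\mathcal B_\rho$ imply $\bs G_n\in\bigcup_jA_j$. Step 1 now gives
\[
\limsup_nP(\sqrt n\,\bhat\in B)\le\kappa+\sup\{P(\bs G\in A):\vol(A)\le\vol(B)+2\kappa\}.
\]
Let $\kappa\downarrow0$. \pend

\hd{Two auxiliary lemmas}

The remaining proofs treat the sample and two deterministic perturbations of $P$ together. Let
\[
\psi_1=\alpha-\one_c,\qquad\psi_2=e\one_c/(2c).
\]
Both have mean zero, absolute value at most $1$ and variance at most $1/4$. Below, $(Q_n,\alpha_n)$ is either $(P_n,h/n)$ (the \emph{sample case}), or is given by $dQ_n=(1+n^{-1/2}\psi_j)\,dP$ and $\alpha_n=\alpha$, where $j\in\{1,2\}$ may depend on $n$ (the \emph{tilted case}). In the tilted case, $O_p$ and $o_p$ mean $O$ and $o$.

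Let $L_n$ and $O_n$ be the functions $L$ and $O$ at $(Q_n,\alpha_n)$. Let $c+\eta_n(\bb)$ be the smallest $\alpha_n$-quantile of $|r(\bb)|$ under $Q_n$, and write $\widehat\eta=\eta_n(\bz)$. Put $\nu_n=\sqrt n(Q_n-P)$ and
\[
T_n=-\nu_n\one_c,\qquad T_n'=\sqrt n\{F(c+\widehat\eta)-\alpha\},\qquad\bs g_n=E_{Q_n}\big[e\bw;\,|e|\le c+\widehat\eta\big].
\]
In the sample case, $F(c+\widehat\eta)$ is the $h$th uniform order statistic, so $T_n'\stackrel{d}{\longrightarrow}\mathcal N(0,\alpha(1-\alpha))$. For $\psi_1$ one finds $T_n'=\alpha(1-\alpha)/(1+\alpha n^{-1/2})$, and for $\psi_2$ one finds $\widehat\eta=0$. Thus, under \tb{(B2$_k$)},
\begin{equation}\label{etahat}
\widehat\eta=O_p(n^{-1/(2k)}).
\end{equation}

We use the following maximal inequality. For a measurable VC-subgraph class with envelope $\bar g$,
\begin{equation}\label{max}
E\sup_g|\nu_ng|\le C(E\bar g^2)^{1/2},
\end{equation}
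where $C$ depends only on the VC index. In the sample case this follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). In the tilted case it is immediate. The subgraphs of all classes below are described by a bounded number of polynomial inequalities of degree at most two. Hence they are VC (Pollard (1984), Lemmas II.15 and II.18).

\hd{Lemma A.1} Assume \tb{(B0)}, and let $\epsilon_n\to0$.
\begin{itemize}
\item[(i)] For large $n$ the function $O_n$ has a minimizer, and any sequence $\bb_n$ of minimizers is $o_p(1)$. Also $\sup_{\|\bb\|\le\epsilon_n}|\eta_n(\bb)|=o_p(1)$.
\item[(ii)] Uniformly over $\|\bb\|+|\eta|\le\epsilon_n$,
\[
L_n(\bb,c+\eta)-L_n(\bz,c)=L(\bb,c+\eta)-O(\bz)+n^{-1/2}\big\{2cT_n\eta+O_p(1)\|\bb\|+o_p(1)|\eta|\big\}.
\]
\item[(iii)] $\bs g_n=\bs g(c+\widehat\eta)+O_p(n^{-1/2})$. Here $\bs g(s)=\sgn(s-c)E[\,|e|\bs a;A_s]$, and $A_s$ is the event that $|e|$ lies between $c$ and $s$.
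\end{itemize}

\noindent\tb{Proof:} (i) By (\ref{max}), $Q_n(|r(\bb)|\le s)-P(|r(\bb)|\le s)=o_p(1)$ uniformly in $(\bb,s)$. By (\ref{L}), $|L_n-L|\le s^2o_p(1)$ uniformly.

If $\|\bb_j\|\to\infty$ with converging directions, then $|r(\bb_j)|\to\infty$ almost surely. Hence $L(\bb,2c)\ge2\alpha c^2$ outside some ball, whereas $O(\bz)\le\alpha c^2$. On that ball, the quantiles under $P$ and $Q_n$ are uniformly bounded with probability tending to one. So $O$ and $O_n$ are continuous there, and $O_n\to O$ uniformly in probability. Existence and consistency follow, since $\blts$ is unique. (In the sample case a minimizer always exists, being the best of finitely many least squares fits.) The last claim holds because $F$ is continuous and strictly increasing near $c$.

(ii) Put $\bs\theta=(\bb^\top,\eta)^\top$ and $g_{\bs\theta}=r(\bb)^2\wedge(c+\eta)^2$. Near $\bz$ this function is Lipschitz in $\bs\theta$ with constant $C\|\bw\|$. If $|e|\ne c$, it is differentiable at $\bz$ with gradient $\dot{\bs g}=(-2e\one_c\bw^\top,2c(1-\one_c))^\top$. The functions
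\[
(g_{\bs\theta}-g_{\bz}-\bs\theta^\top\dot{\bs g})/\|\bs\theta\|,\qquad0<\|\bs\theta\|\le\epsilon_n,
\]
therefore have an envelope that is at most $C\|\bw\|$ and tends to zero almost surely. By (\ref{max}), $\nu_n(g_{\bs\theta}-g_{\bz})=\bs\theta^\top\nu_n\dot{\bs g}+o_p(1)\|\bs\theta\|$ uniformly. Replacing $\alpha$ by $\alpha_n$ adds only $O(|\eta|/n)$.

(iii) By (\ref{normal}), $\bs g(s)=E[e\bw;|e|\le s]$. Apply (\ref{max}) to the coordinates of $e\bw\one(|e|\le s)$, $s\le2c$. \pend

\medskip
With $\delta_n$ as in (\ref{rate}), put $s_n=\sqrt n\,\delta_n^2$. Thus $s_n=\Lambda_n\delta_n$ for $k=1$, and $s_n=n^{-1/(2k)}=u(\delta_n)$ for $k>1$. For $k=1$ and fixed $K\ge1$, Lemma 2.2 gives $\Lambda_n=O(\log n)$ and
\begin{equation}\label{lin}
\sup_{\|\bb\|\le K\delta_n}|\eta(\bb)+\bs b_n^\top\bb|=O\big(\delta_n(1+\log\Lambda_n)\big).
\end{equation}
Together with Lemma 2.2(iii) and (\ref{etahat}), this shows that for every $k\ge1$,
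\begin{equation}\label{scales}
\sup_{\|\bb\|\le K\delta_n}|\eta(\bb)|=O(s_n),\qquad\widehat\eta=O_p(s_n),\qquad\delta_n\le s_n\to0 .
\end{equation}

\hd{Lemma A.2} Assume \tb{(B0)} and \tb{(B2$_k$)}. If $\delta_n/\|\bs g_n\|=O_p(1)$ along a subsequence, then $\delta_n/\|\bb_n\|=O_p(1)$ along it, for any minimizers $\bb_n$ of $O_n$.

\smallskip
\noindent\tb{Proof:} The event $\{|e|\le c+\widehat\eta\}$ has $Q_n$-measure $\alpha_n$ almost surely. By (\ref{anyset}),
\[
O_n(\bb)\le O_n(\bz)-2\bs g_n^\top\bb+W_n\|\bb\|^2,\qquad W_n=E_{Q_n}\|\bw\|^2=O_p(1).
\]
Consequently,
\begin{equation}\label{gain}
O_n(\bb_n)-O_n(\bz)\le-\|\bs g_n\|^2/W_n .
\end{equation}
We show that such a gain is impossible close to $\bz$. Fix $\rho\in(0,1)$. For $\|\bb\|\le\rho\delta_n$, set $\eta^*=(1-\rho)\widehat\eta+\rho\,\eta(\bb/\rho)$. Convexity and (\ref{psi}) give
\[
\Psi(\bb,\eta^*)\le\Psi(\bz,\widehat\eta)+C\rho\delta_n^2 .
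\]
Also $\Psi(\bz,\widehat\eta)\le n^{-1/2}|T_n'\widehat\eta|=O_p(\delta_n^2)$. So by Lemma 2.1(iii), $D=2c\Psi+o_p(\delta_n^2)$ at both points. Lemma 2.1(i), Lemma A.1(ii) and (\ref{scales}) now give, uniformly in such $\bb$,
\begin{align*}
O_n(\bb)-O_n(\bz)&\ge L_n(\bb,c+\eta^*)-L_n(\bz,c+\widehat\eta)\\
&\ge-C\rho\delta_n^2-O_p(n^{-1/2})\big(|\eta^*-\widehat\eta|+\|\bb\|\big)-o_p(\delta_n^2)\\
&\ge-\{\rho W_n'+o_p(1)\}\delta_n^2 ,
\end{align*}
where $W_n'=O_p(1)$ does not depend on $\rho$. By (\ref{gain}), the event $\|\bb_n\|\le\rho\delta_n$ forces $\|\bs g_n\|^2/\delta_n^2\le\rho W_nW_n'+o_p(1)$. Let $n\to\infty$ and then $\rho\downarrow0$. \pend

\medskip
For $k=1$ we can evaluate $\bs g_n$. Suppose that $|s-c|$ and $P(A_s)$ are both $O(n^{-1/2})$. Then (\ref{bmo}) with $\delta=n^{-1/2}$ gives $E[\,|e|\bs a;A_s]=c\,\bs b_nP(A_s)+O(n^{-1/2})$. Lemma A.1(iii) and (\ref{etahat}) therefore yield
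\begin{equation}\label{gn}
\sqrt n\,\bs g_n=c\,T_n'\bs b_n+O_p(1).
\end{equation}

\hd{Proof of Theorems 3.2 and 3.3}

We work in the sample case.

\emph{Upper bounds.} We have $O_n(\bhat)\ge L_n(\bhat,c+\eta(\bhat))$, $O_n(\bz)=L_n(\bz,c+\widehat\eta)$ and $L(\bz,c+\widehat\eta)\le O(\bz)$. Since $O_n(\bhat)\le O_n(\bz)$, Lemma A.1 and \tb{(B1)} give
\begin{equation}\label{basic}
\lambda\|\bhat\|^2\le O_p(n^{-1/2})\big\{\|\bhat\|+|\eta(\bhat)|+|\widehat\eta|\big\}.
\end{equation}
The term in braces is $o_p(1)$, so $\bhat=o_p(n^{-1/4})$.

Under \tb{(B2$_k$)} with $k>1$, put $U=\|\bhat\|/\delta_n$. Lemma 2.2(iii) and (\ref{etahat}) turn (\ref{basic}) into $U^2\le O_p(1)(U^{2/(k+1)}+1)$. Hence $U=O_p(1)$, which proves Theorem 3.3.

Now let $k=1$ and $U=\max\{1,\sqrt n\|\bhat\|\}$. Lemma 2.2(i) and (ii), with $\delta=U/\sqrt n$, give $\sqrt n\,|\eta(\bhat)|\le CU(\Lambda_n+\log U)$ with probability tending to one. So (\ref{basic}) implies $U\le O_p(1)(\Lambda_n+\log U)$, and $U=O_p(\Lambda_n)$.

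\emph{The lower bound in Theorem 3.2(i).} It suffices to consider subsequences on which $\Lambda_n$ is bounded or tends to infinity. In the first case, apply Theorem 3.1 to small balls about $\bz$. In the second, (\ref{gn}) and the normal limit of $T_n'$ give $\delta_n/\|\bs g_n\|=O_p(1)$, and Lemma A.2 applies. By Lemma 2.2(ii), $\bs b_n$ is bounded if and only if $\bs b(\delta)$ is bounded as $\delta\downarrow0$.

\emph{Theorem 3.2(ii).} Set $\Lambda(j\log2)=\Lambda_{2^j}$ for integers $j\ge0$, interpolate linearly, and use Lemma 2.2(ii).

\emph{Theorem 3.2(iii).} Fix $K$. All estimates below are uniform over $\|\bb\|\le K\delta_n$. Let $d=|\eta_n(\bb)-\eta(\bb)|$. We have $L_n(\bb,c+\eta_n(\bb))\ge L_n(\bb,c+\eta(\bb))$. Lemmas 2.1 and A.1, with (\ref{psi}) and (\ref{scales}), turn this into
\[
\Psi(\bb,\eta_n(\bb))\le O_p(1)(\delta_n^2+n^{-1/2}d).
\]
Take the midpoint with $(-\bb,\eta(-\bb))$, as in the proof of (\ref{odd}). This bounds $(\eta_n(\bb)+\eta(-\bb))^2$ by a quantity of the same form. By (\ref{odd}), $d^2\le O_p(1)(\delta_n^2+n^{-1/2}d)$, so $d=O_p(\delta_n)$.

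Apply Lemma A.1(ii) at $\eta(\bb)$ for a lower bound on $O_n(\bb)$. Apply it at $\eta_n(\bb)$, with $L(\bb,\cdot)\le O(\bb)$, for an upper bound. Since $\Lambda_n\to\infty$, the two bounds and (\ref{lin}) give
\[
O_n(\bb)-L_n(\bz,c)=\bb^\top\bs A\bb-2cn^{-1/2}T_n\bs b_n^\top\bb+o_p(\delta_n^2).
\]
The matrix $\bs A$ is positive definite by \tb{(B1)}. Both $\bhat$ and the minimizer $cn^{-1/2}T_n\bs A^{-1}\bs b_n$ of the quadratic are $O_p(\delta_n)$. Comparing the values of $O_n$ at these two points shows that they differ by $o_p(\delta_n)$. \pend

\hd{Proof of Theorem 3.4}

For $\psi_2$, $\sqrt n\,\bs g_n=E(e^2\bw\one_c)/(2c)$ is a fixed nonzero vector. For $\psi_1$, (\ref{gn}) gives $\sqrt n\|\bs g_n\|\ge c\alpha(1-\alpha)\|\bs b_n\|/2-C$. For each $n$, let $P_n^*$ be the tilt with the larger $\|\bs g_n\|$. Then $\delta_n/\|\bs g_n\|$ is bounded. Apply Lemma A.2 to a minimizer of smallest norm. It follows that, for some $\kappa>0$ and all large $n$, every minimizer of $O(P_n^*,\cdot,\alpha)$ has norm at least $2\kappa\delta_n$.

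No estimate is then at distance less than $\kappa\delta_n$ from both sets of minimizers. So the two probabilities in (\ref{minimax}) sum to at least one minus the total variation distance between $P^{\otimes n}$ and $(P_n^*)^{\otimes n}$. By the chi-square bound, this distance is at most
\[
\tfrac12\big\{(1+1/(4n))^n-1\big\}^{1/2}\le\tfrac12\{\exp(1/4)-1\}^{1/2}<\tfrac13 .
\]
This proves (\ref{minimax}). \pend

\hd{Proof of Theorem 4.1}

\emph{Step 1: moments.} The sign $SS'$ is fair and independent of $R$, so $e$ has density $f$. In particular, $|F(c+t)-\alpha|\asymp|t|^k$ for small $t$. Given $e$, the vector $\bx$ is a location mixture of standard normal vectors, so the joint density exists and is bounded. Also $E\ell(V)^2<\infty$.

The definition of $m_\pm$ gives $E(S'R\,\one(R\in I_\pm)\mid V)=0$. On $J$, the function $H$ falls from $H_0$ to $0$ and rises back to $H_0$. Hence for every bounded measurable $g$,
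\[
E[(R^2-c^2)g(V);R\in J]=\int_Jg(F_J(H(s)))H'(s)\,ds=0 .
\]
Since $V$ is independent of $R\,\one(R\notin J)$, it follows that $E(R^2\mid V)$ is constant. As $\bx$ is a function of $(\bs z,S,V)$, the three conditional moment identities follow, and so does (\ref{normal}). Thus Lemma 2.1 applies, with
\[
\bs M=\alpha\bs I_p+\ep^2E(\ell(V)^2\one_c)\,\bs\iota\bs\iota^\top .
\]
Finally, $H(s)\asymp|s-c|^{k+1}$ on $J$. So the sublevel set $\{H\le H(s)\}$ extends a distance of order $|s-c|$ on each side of $c$. Therefore
\begin{equation}\label{onJ}
V\asymp|v|^k\quad\text{and}\quad\bs a=S\bw_0+\ep\,\ell(V)\bs\iota\qquad\text{on }\{R\in J\}.
\end{equation}

\emph{Step 2: the choice of $t_0$ and $H_0$.} Let $\chi_s(t)=E((e-t)^2\wedge s^2)$. This is an even function of $t$, and
\begin{equation}\label{chi}
\chi_s''(t)/2=P(|e-t|\le s)-sf(t+s)-sf(t-s).
\end{equation}
For $f=\varphi$, the function $\chi_c$ is strictly increasing in $|t|$, and $\chi_c''(0)/2=\alpha-2c\varphi(c)>0$. As $t_0\downarrow0$, we have $f\to\varphi$ in $L^1$ and $f\le(1+o(1))\varphi$. Use (\ref{chi}) on a fixed neighborhood of $t=0$, and uniform convergence of $\chi_c$ outside it. For small $t_0$ this gives
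\begin{equation}\label{chigrowth}
\chi_c(t)-\chi_c(0)\ge\lambda_0(t^2\wedge1)\quad\text{for all }t,\text{ with some }\lambda_0>0 .
\end{equation}
Since $f$ is continuous and $2cf(c)<\alpha$, we can next choose $H_0$ so that $\bar f=\sup_Jf$ satisfies $2c\bar f<\alpha$. Fix $\theta\in(0,1)$ and $\tau\in(0,c/4]$ with $(2c+4\tau)\bar f/(1-\theta)<\alpha$.

\emph{Step 3: growth near $\bz$.} Let $\ep\le1$ and $\bb=\delta\bu$, with $\|\bu\|=1$. Put $\ell_\delta=\ell(\delta)$ if $k=1$, and $\ell_\delta=0$ if $k>1$. We try the cutoff $c+\eta_0$, where $\eta_0=-\ep\delta u_2\ell_\delta$ tends to zero with $\delta$. By (\ref{onJ}), on $\{R\in J\}$,
\[
\bs a^\top\bb+\eta_0=\delta(X+\ep u_2\Delta),\qquad X=S\bw_0^\top\bu,\qquad\Delta=\ell(V)-\ell_\delta .
\]
The variable $X$ is symmetric and independent of $R$, and $EX^2=1$.

Off $J$, $|v|$ is bounded away from zero. There the integrand of $\Psi(\bb,\eta_0)$ is at most $|\bw^\top\bb|$, and it vanishes unless $|\bw^\top\bb|$ exceeds a fixed positive constant. This part contributes $o(\delta^2)$, uniformly in $\bu$ and $\ep$. On $J$, split $|v|$ as $(1-\theta)|v|+\theta|v|$, and use that $v$ has density at most $2\bar f$. We obtain
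\[
\Psi(\bb,\eta_0)\le\frac{\bar f\delta^2}{1-\theta}+E\big[(\ep\delta|\Delta|-\theta|v|)_+;R\in J\big]+o(\delta^2).
\]
For $k=1$, (\ref{onJ}) gives $|\Delta|\le C(1+|\log(|v|/\delta)|)$. Substituting $|v|=\delta t$, the middle term is at most
\[
C\delta^2\int_0^\infty\big(C\ep(1+|\log t|)-\theta t\big)_+\,dt,
\]
and the integral tends to zero with $\ep$. For $k>1$, the middle term is at most
\[
C\int_0^\infty\big(C\ep\delta\,t^{-(k-1)/2}-\theta t\big)_+t^{k-1}\,dt=C'\ep^2\delta^2 .
\]
These constants do not depend on $\ep$. By Lemma 2.1,
\[
O(\bb)-O(\bz)\ge L(\bb,c+\eta_0)-O(\bz)\ge\alpha\delta^2-(2c+4\tau)\Psi(\bb,\eta_0)-o(\delta^2),
\]
again uniformly in $\bu$ and $\ep$. Hence there are $\ep_0,\rho,\lambda>0$ such that $O(\bb)-O(\bz)\ge\lambda\|\bb\|^2$ for all $\|\bb\|\le\rho$ and all $\ep\in[0,\ep_0]$.

\emph{Step 4: away from $\bz$.} For $\ep=0$, $e$ and $\bw$ are independent, and (\ref{chigrowth}) gives
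\[
O(\bb)-O(\bz)\ge L(\bb,c)-O(\bz)\ge\lambda_0E\big((\bw_0^\top\bb)^2\wedge1\big).
\]
The right side is bounded away from zero on $\|\bb\|\ge\rho$. Given $(R,V,S,S')$, a change of $\ep$ merely shifts a standard normal vector. So the distributions at $\ep$ and at $0$ are within $\ep E\ell(V)$ in total variation. Thus $L(\bb,c)$ changes by at most $c^2\ep E\ell(V)$, while $O(\bz)$ does not change. For small $\ep$, therefore, $\bz$ is the unique global minimizer. This proves \tb{(B0)}, \tb{(B1)} and \tb{(B2$_k$)}, also for $\ep=0$.

\emph{Part (i).} For $k=1$, (\ref{onJ}) and the bound on $\Delta$ give
\begin{equation}\label{bex}
\bs b(\delta)=\ep\{\ell(\delta)+O(1)\}\bs\iota .
\end{equation}
Hence $\Lambda_n\asymp\Lambda(\log n)$, and Theorem 3.2(i) applies.

\emph{Part (ii).} Here $S\ell(V)$ is standard normal, so $\bx$ is normal. The quantity $|t\ell'(t)|$ is the Mills ratio $(1-\Phi)/\varphi$ at $\ell(t)$. It is bounded and tends to zero as $t\downarrow0$. So $\ell$ is admissible, and $\Delta\to0$ when $v=\delta t$ with $t\ne0$ fixed and $\delta\downarrow0$.

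By Lemma 2.2(i) and (\ref{bex}), $\eta(\bb)=\eta_0+\delta\zeta$ for some $|\zeta|\le C$. Substitute $v=\delta t$ in $\Psi$. The integrand on $J$ is dominated by a multiple of $(\|\bw_0\|+C+C|\log|t||-|t|)_+$, and the part off $J$ is negligible as in Step 3. Hence, uniformly in $\|\bu\|=1$ and $|\zeta|\le C$,
\[
\delta^{-2}\Psi(\delta\bu,\eta_0+\delta\zeta)\longrightarrow2\varphi(c)\,E\int_{\R}\big(\sgn(t)(X+\zeta)-|t|\big)_+dt=\varphi(c)(1+\zeta^2).
\]
Since $\eta(\bb)$ minimizes $D(\bb,\cdot)$, Lemma 2.1(iii) gives $D(\bb,\eta(\bb))=2c\varphi(c)\delta^2+o(\delta^2)$. By Lemma 2.1(i), this is the asserted expansion of $O$. Finally, $\ell(n^{-1/2})\sim\sqrt{\log n}$, so the limit law follows from (\ref{bex}) and Theorem 3.2(iii).

\emph{Part (iii).} For $s\in J$, (\ref{onJ}) gives
\[
\|\bs g(s)\|=\ep E[R\,\ell(V);A_s]\asymp|s-c|^{(k+1)/2}\asymp|F(s)-\alpha|^{(k+1)/(2k)} .
\]
So $\|\bs g(c+\widehat\eta)\|\asymp|T_n'|^{(k+1)/(2k)}\delta_n$ with probability tending to one. Since $\sqrt n\,\delta_n\to\infty$, Lemma A.1(iii) shows that $\delta_n/\|\bs g_n\|=O_p(1)$, both in the sample case and for the tilt $\psi_1$. Lemma A.2 and Theorem 3.3 give the exact rate. The proof of Theorem 3.4, with the tilt $\psi_1$, gives (\ref{minimax}).

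\emph{Part (iv).} Let $\widehat s=c+\eta_n(\bhat)$. By Lemma A.1(i), $(\bhat,\widehat s)\to(\bz,c)$ in probability. Write $\bs q_{\bb,s}=r(\bb)\bw\one(|r(\bb)|\le s)$. The LTS is the least squares fit to its $h$ retained observations. Almost surely no hyperplane contains more than $p$ observations, so at most $2p$ absolute residuals equal $\widehat s$. Hence $P_n\bs q_{\bhat,\widehat s}=o_p(n^{-1/2})$.

Over shrinking neighborhoods of $(\bz,c)$, the differences $\bs q_{\bb,s}-\bs q_{\bz,c}$ have envelopes tending to zero in $L^2(P)$. So (\ref{max}) gives
\[
P\bs q_{\bhat,\widehat s}=-P_n(e\bw\one_c)+o_p(n^{-1/2}).
\]
By independence, $P\bs q_{\bb,s}=-\frac12E(\bw\chi_s'(\bw^\top\bb))$. We have $\chi_s'(0)=0$, and the function in (\ref{chi}) is bounded and continuous for $s$ near $c$. Since $E\bw\bw^\top=\bs I_p$, it follows that $P\bs q_{\bb,s}=-\{\alpha-2cf(c)\}\bb+o(\|\bb\|)$ as $(\bb,s)\to(\bz,c)$. This yields the classical expansion
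\[
\sqrt n\,\bhat=\{\alpha-2cf(c)\}^{-1}\sqrt n\,P_n(e\bw\one_c)+o_p(1).
\]
For $k>1$ we have $f(c)=0$, and $\bs M=\alpha\bs I_p$. The limit is therefore $\bs G$. \pend

\end{document}
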